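\documentclass[draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{deff}[thm]{Definition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\ee}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\osum}{\,\widetilde{+}_{\varphi,\ee}\,}

\begin{document}

\title{A short proof of the variational formula for the linear Orlicz addition of measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hou and Ye obtained the $f$-divergence as a first variation under linear Orlicz addition, assuming a one-sided bound on the ratio of the densities and a nonzero one-sided derivative at $1$ of the first Orlicz function. We deduce their theorem, for every exponent $s\neq0$, from one identity and the bounded convergence theorem. Increasing and decreasing Orlicz functions are treated together. The identity also determines exactly for which Orlicz functions the bound on the ratio can be deleted from their hypotheses.
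\end{abstract}

\begin{IEEEkeywords}
dual Orlicz mixed volume, $f$-divergence, first variation, Orlicz addition.
\end{IEEEkeywords}

\section{Introduction}

Consider two finite measures $P_1,P_2$ on a measure space $(\Omega,\mu)$, with densities $p_1>0$ and $p_2$. Their $f$-divergence \cite{as66,c63,m63} is
\[
D_f(P_2,P_1)=\int_\Omega f\left(\frac{p_2}{p_1}\right)p_1\,d\mu .
\]
Integrals of this shape arise in geometry as derivatives of volume. Perturbing a convex body by Orlicz addition produces the Orlicz mixed volume \cite{ghw14,xjl14}, and perturbing a star body produces its dual \cite{ghwy15,zzx14}. Hou and Ye \cite{hy16} carried this construction over to measures. Their main theorem \cite[Theorem 9]{hy16} computes the first variation of $\int p_1^s\,d\mu$, for $s\neq0$, when a small Orlicz multiple of $p_2$ is added to $p_1$. It assumes a one-sided bound on $p_2/p_1$ and a nonzero one-sided derivative at $1$ of the first Orlicz function. For $s=1$ the answer is a constant multiple of an $f$-divergence.

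The established route to such formulas begins by differentiating the implicitly defined Orlicz sum. This is done in \cite[Lemma 8.4]{ghw14} and \cite[Lemma 5.2]{xjl14} for support functions, and in \cite[Lemma 5.3]{ghwy15} and \cite[Lemma 4.1]{zzx14} for radial functions. One then applies the chain rule and justifies passing the limit through the integral; see also the later result \cite[Theorem 4.1]{ghwxy19} for star bodies. On a general measure space, the proof in \cite{hy16} compares the sum with an auxiliary Orlicz sum, computes its pointwise derivative and that of its $s$th power, and differentiates a further function to find a majorant. The estimates are then redone for decreasing Orlicz functions.

This paper proves the full theorem without differentiating the Orlicz sum. We multiply the defining equation by a fixed continuous function of its solution and integrate. The result is an exact expression for the difference quotient, whose integrand is visibly bounded and convergent. The auxiliary sum, the chain rule, the construction of a majorant and the second case all disappear.

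Two ingredients come from the earlier work. The estimate (\ref{bound}) below is in \cite{hy16}. Our multiplier is a variant of the quotient $(1-w)/(1-\varphi_1(w))$ used there for the pointwise derivative, in a calculation going back to \cite{ghw14,xjl14}. We absorb the $s$th power into this quotient and extend it continuously to $w=1$, as in Carath\'eodory's description of the derivative \cite{k91}.

Section \ref{sec-def} gives the definitions and Section \ref{sec-main} gives the proof. Section \ref{sec-unb}, which the proof does not use, settles when the bound on $p_2/p_1$ can be omitted.

\section{Linear Orlicz addition for functions and measures}\label{sec-def}

Let $\Phi$ be the set of increasing homeomorphisms of $[0,\infty)$ that fix $1$, and let $\Psi$ be the set of decreasing homeomorphisms of $(0,\infty)$ that fix $1$. These are the classes $\Phi_1^{(1)}$ and $\Psi_1^{(1)}$ of \cite{hy16}. Throughout, $\varphi_1$ and $\varphi_2$ lie both in $\Phi$ or both in $\Psi$. The real functions $p_1,p_2$ on $\Omega$ are measurable, $p_1$ is positive, and $p_2$ takes values in the domain of $\varphi_2$.

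\begin{deff}[\cite{hy16}]
For $\ee>0$, the linear Orlicz sum $p_1\osum p_2$ is the function whose value at $x$ is the solution $\lambda>0$ of
\begin{equation}\label{def}
\varphi_1\left(\frac{p_1(x)}{\lambda}\right)+\ee\,\varphi_2\left(\frac{p_2(x)}{\lambda}\right)=1.
\end{equation}
If $P_1,P_2$ have densities $p_1,p_2$, then $P_1\osum P_2$ is the measure with density $p_1\osum p_2$.
\end{deff}

As a function of $\lambda$, the left side of (\ref{def}) is a monotone bijection of $(0,\infty)$, so the solution exists and is unique. It is measurable in $x$, since comparing it with a given $\lambda$ amounts to comparing that left side with $1$.

Put
\[
J=\{w>0:\varphi_1(w)\le1\}.
\]
Thus $J=(0,1]$ for the class $\Phi$ and $J=[1,\infty)$ for the class $\Psi$. We write $c$ for the derivative of $\varphi_1|_J$ at $1$, when it exists and is finite. This is the left derivative for $\Phi$ and the right derivative for $\Psi$. For measurable $A\subset\Omega$ and $s\ne0$, let $\|p\|_{s,A}^s=\int_Ap^s\,d\mu$.

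\section{The $f$-divergence as a first variation}\label{sec-main}

\subsection{The variational formula}

\begin{thm}[Hou and Ye]\label{main}
Let $\varphi_1,\varphi_2$ be both in $\Phi$ or both in $\Psi$, and suppose that $c$ exists and is nonzero. Let $0\neq s\in\R$ and $\|p_1\|_{s,A}^s<\infty$, and suppose that $\varphi_2(p_2/p_1)\le M$ on $A$ for some constant $M$. Then
\begin{equation}\label{var}
c\lim_{\ee\to0^+}\frac{\|p_1\osum p_2\|_{s,A}^s-\|p_1\|_{s,A}^s}{s\,\ee}
=\int_A\varphi_2\left(\frac{p_2}{p_1}\right)p_1^s\,d\mu .
\end{equation}
\end{thm}

Such an $M$ exists precisely when $\sup_Ap_2/p_1<\infty$ for the class $\Phi$, and when $\inf_Ap_2/p_1>0$ for the class $\Psi$. The statement therefore covers both halves of \cite[Theorem 9]{hy16}. The further assumptions made there, $\mu(A)\ne0$ and $\|p_2\|_{s,A}^s<\infty$, are not needed.

\begin{proof}
On $J$, the functions $c(w^{-s}-1)/s$ and $1-\varphi_1(w)$ vanish only at $w=1$, where both have derivative $-c\ne0$. Hence
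\[
R(w)=\frac{c\,(w^{-s}-1)}{s\,(1-\varphi_1(w))},\qquad R(1)=1,
\]
is continuous on $J$. Having no zero, it is positive.

Let $t=p_2/p_1$ and $z=p_1/(p_1\osum p_2)$, and let $\nu$ be the finite measure $p_1^s\,d\mu$ on $A$. Equation (\ref{def}) gives $z\in J$. Since $\varphi_1$ and $\varphi_2$ are monotone in the same direction, $\varphi_2(tz)\le\varphi_2(t)$. Thus
\begin{equation}\label{bound}
0\le1-\varphi_1(z)=\ee\,\varphi_2(tz)\le\ee\,\varphi_2(t).
\end{equation}
Multiplying the equality in (\ref{bound}) by $R(z)/\ee$ and integrating, we get
\begin{equation}\label{key}
c\,\frac{\|p_1\osum p_2\|_{s,A}^s-\|p_1\|_{s,A}^s}{s\,\ee}=\int_AR(z)\,\varphi_2(tz)\,d\nu .
\end{equation}
As $\varphi_2(t)\le M$ and $\varphi_1^{-1}$ is continuous, (\ref{bound}) shows that $z\to1$ uniformly on $A$ as $\ee\to0^+$. So the integrand in (\ref{key}) tends to $\varphi_2(t)$ and lies in $[0,2M]$ for all small $\ee$. The bounded convergence theorem gives (\ref{var}).
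\end{proof}

\subsection{Special cases}

For $s=1$ and $A=\Omega$, under the hypotheses of Theorem \ref{main}, formula (\ref{var}) reads
\begin{equation}\label{div}
c\lim_{\ee\to0^+}\frac{(P_1\osum P_2)(\Omega)-P_1(\Omega)}{\ee}=D_{\varphi_2}(P_2,P_1).
\end{equation}

The geometric consequences noted in \cite{hy16} come from $A=\Omega=S^{n-1}$, where the bound $M$ exists for any positive continuous $p_1,p_2$. Take the radial functions of two star bodies $K,L$, with $s=n$ and $n\mu$ the spherical Lebesgue measure. Then $\|p_1\|_{s,A}^s$ is the volume of $K$, and the right side of (\ref{var}) is the dual Orlicz mixed volume of \cite{ghwy15,zzx14}. Alternatively, take the support functions $h_K,h_L$ of convex bodies with the origin in their interiors, and $n\,d\mu=h_K^{1-s}\,dS_K$, where $S_K$ is the surface area measure. The right side is then the Orlicz mixed volume of \cite{ghw14,xjl14}.

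\section{The variational formula without a bound on the ratio}\label{sec-unb}

The constant $M$ played no part in deriving (\ref{bound}) and (\ref{key}). Both remain true without it, provided we allow the value $+\infty$ in (\ref{key}). This leads to the following characterization, in which
\[
\psi(u)=\varphi_2(u)/u^s,\qquad u>0.
\]

\begin{thm}\label{sharp}
Let $\varphi_1,\varphi_2$ be both in $\Phi$ or both in $\Psi$, suppose that $c$ exists and is nonzero, and let $0\ne s\in\R$. The following statements are equivalent.

\noindent{\rm(i)} On every measure space, (\ref{var}) holds as an equality in $[0,\infty]$ whenever $\|p_1\|_{s,A}^s$ and $\|p_2\|_{s,A}^s$ are finite.

\noindent{\rm(ii)} There is a constant $C$ such that $\psi(u)\le C(1+\psi(v))$ for all $u,v>0$ with $1\le u^s\le v^s$.

\noindent Both statements are true if $cs<0$.
\end{thm}

\begin{proof}
We keep the notation of the previous proof. By (\ref{bound}), $z\to1$ pointwise, so the integrand in (\ref{key}) tends to $\varphi_2(t)$ pointwise. If $\int_A\varphi_2(t)\,d\nu=\infty$, then (\ref{var}) follows from Fatou's lemma. To prove (i), we may thus assume that $1$, $t^s$ and $\varphi_2(t)$ are $\nu$-integrable, and it suffices to dominate the integrand by a linear combination of them.

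The function $R(w)/\max\{1,w^{-s}\}$ is positive and continuous on $J$. It tends to $|c/s|$ at the end of $J$ other than $1$, because there $\varphi_1(w)\to0$ and $w^{-s}$ tends to $0$ or $\infty$. Hence, for some $\kappa\ge1$,
\begin{equation}\label{size}
\kappa^{-1}\max\{1,w^{-s}\}\le R(w)\le \kappa\max\{1,w^{-s}\},\qquad w\in J.
\end{equation}

Note that $c>0$ for $\Phi$ and $c<0$ for $\Psi$. If $cs<0$, then $\varphi_1(w)$ and $\varphi_2(w)$ are decreasing functions of $w^s$. Thus $\psi(u)\le1$ for $u^s\ge1$, which gives (ii). Also $w^{-s}\le1$ on $J$, so the integrand is at most $\kappa\varphi_2(t)$, which gives (i).

From now on let $cs>0$. Then $\varphi_1(w)$ and $\varphi_2(w)$ are increasing functions of $w^s$, and $J=\{w>0:w^s\le1\}$.

Assume (ii). Let $\ee\le1/2$ and $u=tz$. At points where $\varphi_2(u)\le1$, (\ref{bound}) places $z$ in the compact set $\varphi_1^{-1}([1/2,1])\subset J$, and the integrand is at most the maximum of $R$ on that set. At all other points $1<u^s\le t^s$, so
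\[
R(z)\varphi_2(u)\le \kappa z^{-s}\varphi_2(u)=\kappa\,t^s\psi(u)\le \kappa C\big(t^s+\varphi_2(t)\big).
\]
This proves (i).

Assume that (ii) fails. For each $k\ge1$ choose $u_k,v_k$ with
\[
1\le u_k^s\le v_k^s\qquad\text{and}\qquad\psi(u_k)\ge4^k(1+\psi(v_k)).
\]
On $A=\Omega=\{1,2,\dots\}$ define
\[
p_1(k)=1,\qquad p_2(k)=v_k,\qquad\mu(\{k\})=\frac{2^{-k}}{v_k^s+\varphi_2(v_k)}.
\]
Then $\|p_1\|_{s,A}^s$, $\|p_2\|_{s,A}^s$ and the right side of (\ref{var}) are all at most $1$. Since $u_k\ne v_k$, the number $w_k=u_k/v_k$ lies in $J\setminus\{1\}$. Moreover $\varphi_2(u_k)\ge\psi(u_k)\ge4^k$, so
\[
\ee_k=\frac{1-\varphi_1(w_k)}{\varphi_2(u_k)}\in(0,4^{-k}].
\]
For $\ee=\ee_k$, uniqueness in (\ref{def}) gives $z(k)=w_k$. By (\ref{size}), the point $k$ alone contributes to the integral in (\ref{key}) at least
\[
\kappa^{-1}w_k^{-s}\varphi_2(u_k)\,\mu(\{k\})=\frac{2^{-k}\psi(u_k)}{\kappa\,(1+\psi(v_k))}\ge\frac{2^k}{\kappa}.
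\]
The integrand is nonnegative, so (\ref{key}) tends to infinity along $\ee_k\to0$. Hence (i) fails.
\end{proof}

\begin{cor}\label{cor}
Suppose that $\varphi_1,\varphi_2\in\Psi$, or that $\varphi_1,\varphi_2\in\Phi$ with $\varphi_2$ convex or concave. Suppose also that $c$ exists and is nonzero. Then (\ref{div}) holds in $[0,\infty]$ for all finite measures $P_1,P_2$ with densities $p_1>0$ and $p_2\ge0$, where $p_2>0$ is required for the class $\Psi$.
\end{cor}

\begin{proof}
Apply Theorem \ref{sharp} with $s=1$. For the class $\Psi$ we have $cs<0$. For the class $\Phi$ we have $\varphi_2(0)=0$. So $\psi$ is nondecreasing if $\varphi_2$ is convex, and $\psi\le1$ on $[1,\infty)$ if $\varphi_2$ is concave. In both cases (ii) holds with $C=1$.
\end{proof}

\noindent{\bf Remark.} Condition (ii) can fail. Let $s=1$, $a_1=1$ and $a_{k+1}=4ka_k$. Let $\varphi_2\in\Phi$ be the piecewise linear function through $(0,0)$ and the points $(a_k,a_k)$ and $(2a_k,2ka_k)$, $k\ge1$. Then $2a_k<a_{k+1}$, while $\psi(2a_k)=k$ and $\psi(a_{k+1})=1$. For arbitrary $\varphi_2\in\Phi$, therefore, the bound on the ratio cannot be deleted from \cite[Theorem 9]{hy16}.

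\section{Closing Remarks}

The proof of Theorem \ref{main} uses only the definition of the Orlicz sum, the one-sided derivative of $\varphi_1$ at $1$, and bounded convergence. In identity (\ref{key}), the factor $R(z)$ carries the exponent $s$, and the factor $\varphi_2(tz)$ never exceeds its limit. The only possible obstruction to (\ref{var}) is thus the growth of $R$ away from $1$. The hypothesis of Hou and Ye removes it by keeping $z$ uniformly close to $1$. For the total mass of finite measures, Corollary \ref{cor} shows that convexity or concavity of $\varphi_2$ can replace that hypothesis.

\end{document}
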